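\documentclass{ifacconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumerate}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Gr}{Gr}
\newenvironment{proof}{\begin{pf}}{\,\hfill$\square$\end{pf}}

\begin{document}
\begin{frontmatter}

\title{Robust peak-to-peak gain analysis can require concave multipliers of exponential order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Discrete-time linear systems with constant parameters in a polytope are commonly analyzed with dynamic multipliers that are concave and are checked at the vertices. We show that the order of such multipliers may have to be exponential. There are second-order plants with $2n+1$ repeated parameters for which no order below $2^{n-1}$ proves stability or a finite peak-to-peak gain, whatever the poles, whereas order $O(n^24^n)$ does. Deciding whether any order succeeds is coNP-hard, even for two repeated parameters. The same construction shows that the peak over frequency of the standard upper bound on the real structured singular value is NP-hard to approximate within any factor. We also identify the limit of the analysis. After one matrix inequality is relaxed, the gain bounds converge geometrically to a worst-case bound over matrix-valued parameters, provided that the loop has the required decay rate for all of them.
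\end{abstract}

\end{frontmatter}

\section{Introduction}
This work determines what the robust peak-to-peak gain analysis of \cite{Schwenkel2022} can achieve for constant uncertain parameters, and at what cost. That analysis combines the linear matrix inequality (LMI) bound of \cite{Abedor1996} with integral quadratic constraints (IQCs) \citep{Megretski1997} that carry a terminal cost \citep{Scherer2018}. It exploits that the parameters are constant by filtering the input and the output of the uncertainty. The order and the poles of the filter are left to the user. The same choice arises wherever dynamic multipliers are used \citep{Veenman2016}, including controller synthesis \citep{Schwenkel2025}. If the LMIs are infeasible, one would like to know whether a larger filter helps and how large it has to be.

We give three answers for the standard multipliers, which are concave in the output of the uncertainty and nonnegative at the vertices of the polytope.
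\begin{itemize}
\item The required order can be exponential in the number of parameters for every choice of poles. This happens for plants with two states on which a high order certifies every enlargement of the polytope (Theorem~\ref{thm:order}).
\item It is coNP-hard to decide whether some filter gives a finite bound (Theorem~\ref{thm:hard}). This holds already for two repeated parameters, where robust stability itself is decidable in polynomial time. The hardness extends to the frequency sweep of the $D$--$G$ bound of \cite{Fan1991} (Corollary~\ref{cor:mu}).
\item With one LMI relaxed and under a stability assumption, the best bound over all filters has an exact description by matrix-valued parameters. Delay lines approach it at an explicit geometric rate (Theorem~\ref{thm:limit}).
\end{itemize}

\emph{Related work.} Approximation arguments show that multipliers of some finite order exist whenever the conditions are strictly feasible at each frequency \citep{Chou1999,Bliman2004}. For polytopes of polynomials, the order question is the robust strict positive realness problem \citep{Anderson1990}; see \citep{SPR2027} for recent results on interval polynomials. Exact robustness analysis is NP-hard \citep{Poljak1993,Braatz1994}, which is the usual reason for resorting to multipliers. Our lower bounds concern the multiplier test itself. It is a semidefinite program for each fixed filter or frequency, and fast practical algorithms for the frequency sweep exist \citep{Lawrence2000}. We are not aware of an earlier exponential order bound for this test, or of a hardness result for the sweep. The converse results of \cite{Khong2019} and \cite{VanScoy2019} start from given IQCs and do not address the order.

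Several of our tools are borrowed. Scaling tests have been interpreted by matrix-valued uncertainty by \cite{Bercovici1994} and \cite{Ball2006}, and the dual of the $D$--$G$ test is due to \cite{Meinsma1997}. Our matrix parameters form the minimal matrix convex set over the polytope \citep{Davidson2017}. Repeated squaring is a classical source of exponential degrees in the Nullstellensatz \citep{Brownawell1987}, and the encoding of satisfiability by roots of unity is due to \cite{Plaisted1984}.

\emph{Outline.} Section~\ref{sec:setup} states the LMIs, Section~\ref{sec:limit} identifies their limit, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:ex} contains two examples.

\emph{Notation.} The unit circle is $\T$, and $\|\cdot\|$ is the Euclidean or the spectral norm. For Hermitian $M$ we write $M[v]=v^*Mv$. A \emph{$d$-signal} $v\in\C^n\otimes\C^d$ is a list of $n$ components $v^a\in\C^d$. System matrices $A$ act on it as $A\otimes I$, and $d\times d$ matrices $E$ act as $I\otimes E$. We omit the identity factors. The Gram matrix $\Gr(v,u)$ has the entries $(u^b)^*v^a$ in position $(a,b)$, and $\Gr(v)=\Gr(v,v)$. Thus $M[v]=\tr(M\Gr(v))$, and homogeneous quadratic inequalities that hold for all real vectors also hold for all $d$-signals.

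\section{Setup}\label{sec:setup}
The plant $G$ is
\begin{subequations}\label{eq:sys}
\begin{align}
x_{k+1}&=Ax_k+B^pp_k+B^ww_k,\\
q_k&=C^qx_k+D^{qp}p_k+D^{qw}w_k,\\
z_k&=C^zx_k+D^{zp}p_k+D^{zw}w_k,
\end{align}
\end{subequations}
with real matrices and signal dimensions $n_x$, $n_q=n_p$, $n_w$, $n_z$. Its transfer matrix from $p$ to $q$ is $G^{qp}$. The loop is closed by $p_k=\diag(\delta)q_k$ with a constant $\delta\in\mathrm{conv}\{\delta^1,\dots,\delta^m\}$, and it is assumed to be well-posed. We set $D_j=\diag(\delta^j)$. The robust peak-to-peak gain $\gamma_{\mathrm{true}}$ is the supremum of $\|z_t\|$ over all $t$, all $\delta$, and all $w$ with $\sup_k\|w_k\|\le1$, where $x_0=0$.

Let $\Phi$ be a stable single-input filter of order $\nu$. Applying it to each component of $q$ and $p$ gives the filter $\Psi$ with state $\psi=(\psi_q,\psi_p)$ and output $s$. We write $\chi=(\psi,x)$ and mark successor states by $+$. The \emph{delay line} $\Phi_\nu$ stores its last $\nu$ inputs and outputs them together with the current input. For $\rho\in(0,1)$, let $\alpha=\rho/(1-\rho)$.

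\begin{defn}[Certificate]\label{def:cert}
A certificate for $(\rho,\Phi)$ consists of $a,b\ge0$ and real symmetric $P,M,X,Z,Y^1,\dots,Y^m$ with the following properties. For all $(\chi,p,w)$,
\begin{align}
P[\chi^+]-\rho P[\chi]+M[s]&\le b\|w\|^2,\label{eq:c1}\\
\|z\|^2+X[\psi^+]+M[s]&\le\rho P[\chi]+a\|w\|^2.\label{eq:c2}
\end{align}
For all $j$ and all $(\psi,q)$, with $p=D_jq$,
\begin{align}\label{eq:c3}
Y^j[\psi^+]-\rho Y^j[\psi]+M[s]\ge0,\qquad Y^j\preceq X.
\end{align}
For all $(\psi_p,p)$, with $\psi_q=0$ and $q=0$,
\begin{align}\label{eq:c4}
Z[\psi_p^+]-\rho Z[\psi_p]+M[s]\le0,\qquad X_{22}\preceq Z,
\end{align}
where $X_{22}$ is the $\psi_p$-block of $X$. The certificate is \emph{basic} if $Z=X_{22}$. The infimum of $\sqrt{a+\alpha b}$ over all certificates is denoted by $\gamma(\rho,\Phi)\in[0,\infty]$.
\end{defn}

\begin{rem}
Basic certificates are those of \citet[Sections~3 and~4]{Schwenkel2022}. Their variables $\gamma,\mu$ correspond to $a=\gamma(\gamma-\mu)$ and $b=\gamma\mu/\alpha$, with all matrix variables multiplied by $\gamma/\alpha$. We allow a separate matrix $Z$, similar to the auxiliary matrices of \cite{Fetzer2018}, in order to identify the limit. Our lower bounds hold for both versions.
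\end{rem}

The order bound will also cover the frequency-domain stability test. A \emph{concave multiplier} is a Hermitian-valued function $\Pi$ on $\T$ with
\begin{align}\label{eq:fd}
\Pi_{22}\preceq0,\qquad
\begin{bmatrix}I\\D_j\end{bmatrix}^{\!\top}\Pi\begin{bmatrix}I\\D_j\end{bmatrix}\succeq0\quad\text{for all }j.
\end{align}
These are the dynamic full-block multipliers of \cite{Veenman2016}. They include the $D$--$G$ scalings for any box that contains the polytope. We say that $\Pi$ has \emph{order at most $\nu$} if $|g|^2\Pi$ is a trigonometric polynomial of degree at most $\nu$ for some scalar polynomial $g$ without zeros on $\T$. This covers $\Psi^*M\Psi$ for every stable $\Psi$ of McMillan degree at most $\nu$. For Schur stable $A$, the test asks for
\begin{align}\label{eq:fdi}
\begin{bmatrix}G^{qp}\\I\end{bmatrix}^{*}\Pi\begin{bmatrix}G^{qp}\\I\end{bmatrix}\prec0\quad\text{on }\T.
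\end{align}

\section{Limit of the robust analysis}\label{sec:limit}
In this section, we show that concave multipliers describe convex combinations of the vertices with matrix weights.

\begin{defn}[Matrix parameter]
A matrix parameter of size $d$ is a list $E=(E_1,\dots,E_m)$ of positive semidefinite matrices in $\C^{d\times d}$ with $\sum_jE_j=I$. It acts on $d$-signals by $\Delta_E=\sum_jD_j\otimes E_j$. The \emph{$E$-loop} is \eqref{eq:sys} for $d$-signals with $p_k=\Delta_Eq_k$.
\end{defn}

Size $d=1$ gives the actual parameters. Let $\Gamma(\rho)$ be the infimum of $\sqrt{a+\alpha b}$ over all $a,b\ge0$ such that
\begin{align}\label{eq:perf}
\|z_t\|^2\le a\|w_t\|^2+b\sum_{k<t}\rho^{t-k}\|w_k\|^2
\end{align}
holds for all $t$ along all trajectories of all $E$-loops with $x_0=0$. Summing the geometric series gives $\gamma_{\mathrm{true}}\le\Gamma(\rho)$.

In the next two lemmas, $q$ and $p$ are stacked over a fixed finite time window, and $D_j$ and $\Delta_E$ act on each sample. Let $\cH$ be the cone of real quadratic forms $H$ with $H[0,p]\le0$ and $H[q,D_jq]\ge0$ for all $p$, $q$, $j$.

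\begin{lem}\label{lem:gram}
Two $d$-signals satisfy $p=\Delta_Eq$ for some matrix parameter $E$ if and only if
\begin{align}\label{eq:gram}
\Gr\begin{bmatrix}q\\p\end{bmatrix}
=\sum_{j=1}^m\begin{bmatrix}I\\D_j\end{bmatrix}Q_j\begin{bmatrix}I\\D_j\end{bmatrix}^{\!\top}-\begin{bmatrix}0&0\\0&Q_0\end{bmatrix}
\end{align}
for some $Q_0,\dots,Q_m\succeq0$. In this case one may take $Q_j=\Gr(E_jq,q)$ for $j\ge1$, and $H[q,p]\ge0$ for all $H\in\cH$.
\end{lem}
\begin{proof}
If $p=\Delta_Eq$, then expanding $Q_j=\Gr(E_j^{1/2}q)$ and $Q_0=\sum_j\Gr(E_j^{1/2}(D_jq-p))$ gives \eqref{eq:gram}. Taking the trace against $H$ gives $H[q,p]\ge0$.

Conversely, choose signals $u_j$ with $\Gr(u_j)=Q_j$. By \eqref{eq:gram}, the lists $(q\oplus0,\,p\oplus u_0)$ and $(\bigoplus_{j\ge1}u_j,\,\bigoplus_{j\ge1}D_ju_j)$ have the same Gram matrix. Hence, after enlarging the space of $u_1$, some isometry $V$ maps the first list to the second. Let $V_0$ be its restriction to the first summand $\C^d$, and let $O_j$ be the orthogonal projection onto the space of $u_j$. Then $E_j=V_0^*O_jV_0$ defines a matrix parameter, and
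\begin{align*}
\Delta_Eq=V_0^*\textstyle\bigoplus_jD_ju_j=V_0^*V(p\oplus u_0)=p.
\end{align*}
\end{proof}

This yields a version of the full-block S-procedure \citep{Scherer2001} with concave multipliers.

\begin{lem}\label{lem:sproc}
Let $(q,p)=K\xi$ with a real matrix $K$, and let $F$ be real symmetric. Assume $F[\xi]<0$ for every $d$ and every $d$-signal $\xi\ne0$ that satisfies $p=\Delta_Eq$ for some $E$. Then $F+K^\top HK\prec0$ for some $H\in\cH$ with $H[q,D_jq]>0$ for all $q\ne0$ and all $j$.
\end{lem}
\begin{proof}
Suppose $F+K^\top HK\prec0$ fails for all $H\in\cH$. Separation gives a real $\Omega\succeq0$, $\Omega\ne0$, with $\tr(F\Omega)\ge0$ and $\tr(HK\Omega K^\top)\ge0$ for all $H\in\cH$. The cone of right-hand sides of \eqref{eq:gram} with real $Q_j$ has the dual cone $\cH$. It is closed, since the upper left block bounds $Q_1,\dots,Q_m$ and the lower right block then bounds $Q_0$. Thus it contains $K\Omega K^\top$. Writing $\Omega=\Gr(\xi)$ and applying Lemma~\ref{lem:gram} contradicts the assumption. Strict positivity at the vertices follows by adding a small multiple of $\|q\|^2$ to $H$.
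\end{proof}

For a well-posed $E$-loop, let $\cA_E,\mathcal B_E,\mathcal C_E,\mathcal D_E$ be the closed-loop matrices from $w$ to $z$.

\begin{lem}\label{lem:unif}
Assume that every $E$-loop is well-posed and has spectral radius below $r_0$. Then there are $c\ge1$ and $r\in(0,r_0)$ such that, for all $E$ and $k\ge0$,
\begin{align}\label{eq:unif}
\|\cA_E^k\|\le cr^k,\qquad\|\mathcal B_E\|,\|\mathcal C_E\|,\|\mathcal D_E\|\le c.
\end{align}
\end{lem}
\begin{proof}
In one step of the loop, the components of all signals lie in the span of the components of $x$, $p$, $w$. Compressing each $E_j$ to this span preserves $p=\Delta_Eq$. Hence every single step is reproduced by a matrix parameter of size at most $n_x+n_q+n_w$, and these form a compact set. It follows that the closed-loop matrices are uniformly bounded, and that $\|(\zeta I-\cA_E)x\|\ge2\kappa\|x\|$ for all $E$, $x$, $|\zeta|\ge r_0$ and some $\kappa\in(0,r_0)$. The resolvent is then bounded by $1/\kappa$ for $|\zeta|\ge r=r_0-\kappa$, and Cauchy's formula gives \eqref{eq:unif}.
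\end{proof}

\begin{thm}\label{thm:limit}
Let $\rho\in(0,1)$.
\begin{enumerate}[(i)]
\item For every filter $\Phi$, we have $\Gamma(\rho)\le\gamma(\rho,\Phi)$.
\item Assume that all $E$-loops are well-posed and satisfy \eqref{eq:unif} with $\theta=r/\sqrt\rho\in(0,1)$. If $c\theta^\nu<1/2$, then there is a basic certificate for $(\rho,\Phi_\nu)$, and
\begin{align}\label{eq:rate}
\gamma(\rho,\Phi_\nu)^2\le(1+\theta^{\nu-1})\Gamma(\rho)^2+\frac{8c^8\nu\,\theta^{\nu-1}}{\rho(1-\rho)(1-\theta^2)}.
\end{align}
In particular, $\gamma(\rho,\Phi_\nu)\to\Gamma(\rho)<\infty$ as $\nu\to\infty$.
\end{enumerate}
\end{thm}
\begin{proof}
For $\psi_0=0$, define
\begin{align*}
J_t[q,p]=\sum_{k=0}^t\rho^{t-k}M[s_k]+X[\psi_{t+1}].
\end{align*}
Telescoping \eqref{eq:c3} and \eqref{eq:c4} shows $J_t\in\cH$. Telescoping \eqref{eq:c1} and adding \eqref{eq:c2} shows that $\|z_t\|^2+J_t$ is at most the right-hand side of \eqref{eq:perf}. Since $J_t\ge0$ in every $E$-loop by Lemma~\ref{lem:gram}, this proves (i). We prove (ii) in four steps.

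\emph{Step 1: two window inequalities.} By \eqref{eq:unif} and the Cauchy--Schwarz inequality, $\Gamma(\rho)<\infty$. Take $a,b$ that satisfy \eqref{eq:perf}, let $\varepsilon=\theta^{\nu-1}$, and choose
\begin{gather*}
a'>(1+\varepsilon)a,\qquad b'>(1+\varepsilon)b,\\
c'>2c^4/(1-\theta^2),\qquad\eta>2c^4\varepsilon/\rho.
\end{gather*}
Consider an $E$-loop at the times $0,\dots,\nu-1$ with arbitrary $x_0$, and split it into its forced and its free response. Use $\|u+v\|^2\le2\|u\|^2+2\|v\|^2$ for $x_\nu$, and $\|u+v\|^2\le(1+\varepsilon)\|u\|^2+(2/\varepsilon)\|v\|^2$ for $z_{\nu-1}$. For $(x_0,w)\ne0$, this gives
\begin{align}
\|x_\nu\|^2+H_x&<\tfrac12\rho^\nu\|x_0\|^2+c'\sum_{k<\nu}\rho^{\nu-1-k}\|w_k\|^2,\label{eq:wx}\\
\|z_{\nu-1}\|^2+H_z&<\eta\rho^\nu\|x_0\|^2+a'\|w_{\nu-1}\|^2\nonumber\\
&\qquad+b'\sum_{k<\nu-1}\rho^{\nu-1-k}\|w_k\|^2\label{eq:wz}
\end{align}
with $H_x=H_z=0$. By well-posedness, $(x_0,w)=0$ implies $p=0$. Hence Lemma~\ref{lem:sproc} provides $H_x,H_z\in\cH$, strictly positive at the vertices, such that \eqref{eq:wx} and \eqref{eq:wz} hold for all nonzero open-loop data $(x_0,p,w)$.

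\emph{Step 2: summation.} For the delay line, the window ending at time $k$ is $\psi_{k+1}$, which is a subvector of $s_k$. We set $M[s_k]=2\eta H_x[\psi_{k+1}]$ and $X=H_z$.

To make all states reachable, add an auxiliary input $v_k$ to the update of $\chi$. Since \eqref{eq:wx} and \eqref{eq:wz} are strict and the delay line forgets its initial state within one window, they remain valid if a large multiple of the energy of $v$ in the window is added on the right.

Take any open-loop trajectory with $\chi_0=0$ and $v_t=0$, extended by zero to negative times. Note that
\begin{align}\label{eq:shift}
\sum_{k=0}^t\rho^{t-k+\nu}\|x_{k-\nu+1}\|^2\le\sum_{k=0}^t\rho^{t-k}\|x_{k+1}\|^2.
\end{align}
Sum \eqref{eq:wx} over the windows ending at $k=0,\dots,t$ with weights $2\eta\rho^{t-k}$, and add \eqref{eq:wz} for the window ending at $t$. By \eqref{eq:shift}, the state terms can be dropped. We obtain
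\begin{align}\label{eq:sum}
\|z_t\|^2+J_t\le\hat a\|w_t\|^2+\sum_{k<t}\rho^{t-k}\big(\hat b\|w_k\|^2+\kappa\|v_k\|^2\big),
\end{align}
where $\hat a=a'+2\eta c'\nu$, $\hat b=b'+2\eta c'\nu$, and $\kappa$ does not depend on $t$.

\emph{Step 3: the matrix $P$.} We use the required supply \citep{Willems1972}. For $t\ge1$, let $P_t[\chi]$ be the infimum of
\begin{align*}
\sum_{k<t}\rho^{t-1-k}\big(\hat b\|w_k\|^2+\kappa\|v_k\|^2-M[s_k]\big)
\end{align*}
over all trajectories from $\chi_0=0$ to $\chi_t=\chi$. By \eqref{eq:sum}, $P_t$ satisfies \eqref{eq:c2} with $\hat a$. In particular, $P_t[\chi]$ is bounded below uniformly in $t$. As a finite partial infimum of a quadratic form, $P_t$ is a quadratic form. It is nonincreasing in $t$, because a trajectory may wait at the origin. Its limit $P$ satisfies \eqref{eq:c2}. It also satisfies \eqref{eq:c1} with $\hat b$, because
\begin{align*}
P_{t+1}[\chi^+]\le\rho P_t[\chi]+\hat b\|w\|^2-M[s].
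\end{align*}

\emph{Step 4: the matrices $Z$ and $Y^j$.} Since $H_x,H_z\in\cH$, condition \eqref{eq:c4} holds with $Z=0$. Fix $j$ and let $e=\psi_p-D_j\psi_q$. For $p=D_jq$ we have $e^+=\mathcal Ne$ with a nilpotent shift $\mathcal N$. Set
\begin{align*}
Y^j[\psi]=-\kappa'\sum_{i\ge0}\rho^{-i}\|\mathcal N^ie\|^2.
\end{align*}
Then $Y^j[\psi]\le-\kappa'\|e\|^2$ and
\begin{align*}
Y^j[\psi^+]-\rho Y^j[\psi]=\kappa'\rho\|e\|^2\ge\kappa'\rho\|e^+\|^2.
\end{align*}
Both $H_x$ and $H_z$ are positive definite on the subspace $e=0$. By Finsler's lemma, \eqref{eq:c3} holds for large $\kappa'$.

We have constructed a certificate with
\begin{align*}
\hat a+\alpha\hat b=a'+\alpha b'+2\eta c'\nu/(1-\rho).
\end{align*}
Taking the infimum over the choices in Step~1 gives \eqref{eq:rate}.

For a basic certificate, sum \eqref{eq:wz} in Step~2 over all windows, with weights $\rho^{t-k}$. By \eqref{eq:shift}, this gives \eqref{eq:sum} with $M=2\eta H_x+H_z$, $X=0$, and larger constants. Steps~3 and~4 apply unchanged, and $Z=X_{22}=0$.
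\end{proof}

For a single, possibly repeated, parameter, the multipliers lose nothing in the limit.

\begin{cor}\label{cor:segment}
Let $m=2$, and let the closed loop have spectral radius below $\sqrt\rho$ for every $\delta$ in the segment. Then $\gamma(\rho,\Phi_\nu)$ converges geometrically to the infimum of $\sqrt{a+\alpha b}$ over all $a,b\ge0$ for which \eqref{eq:perf} holds for the actual parameters.
\end{cor}
\begin{proof}
The matrices $E_1$ and $E_2=I-E_1$ commute, so every $E$-loop is an orthogonal direct sum of actual loops. Apply Lemma~\ref{lem:unif} and Theorem~\ref{thm:limit}.
\end{proof}

\section{Lower bounds for parametric uncertainties}\label{sec:lower}
In this section, we construct oscillators whose damping vanishes only if the parameters solve a prescribed system of equations.

Let $f_1,\dots,f_h$ be linear combinations of words in noncommuting symbols $U_0,\dots,U_{\ell-1}$ and their inverses. The coefficients of each $f_i$ are rational, and their absolute values sum to at most one. For a list $U$ of unitary matrices, define
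\begin{align*}
F=\frac1h\sum_{i=1}^hf_i(U)^*f_i(U),\qquad\cA(U)=U_0(I-F).
\end{align*}
Since $0\preceq F\preceq I$, we have
\begin{align}\label{eq:loss}
\|\xi\|^2-\|\cA(U)\xi\|^2\ge F[\xi]\ge\|F\xi\|^2.
\end{align}
We realize the system
\begin{align}\label{eq:osc}
\xi_{k+1}=\cA(U)\xi_k+w_k,\qquad z_k=\xi_k,
\end{align}
with $U_i=(1+\im\vartheta_i)/(1-\im\vartheta_i)$ and real parameters $\vartheta_i$. Each multiplication $v'=U_i^{\pm1}v$ uses one uncertainty channel,
\begin{align}\label{eq:cayley}
q=v\pm\im p,\qquad p=\vartheta_iq,\qquad v'=v\pm2\im p.
\end{align}
Here $q$ and $p$ are linear combinations of $v$ and $v'$. The plant applies each word of $f_i$ to $\xi$ letter by letter and combines the results to $f_i\xi$. It applies $f_i^*$ to this signal in the same way, forms $\xi-F\xi$, and applies $U_0$.

Replacing $\im$ by $\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$ gives a real plant \eqref{eq:sys} with $n_x=n_w=n_z=2$, computable in polynomial time. The vector $\delta$ lists the $\vartheta_i$ with their repetitions. The polytope is $\sum_i|\vartheta_i|\le R$, which has $2\ell$ vertices. The matrix $A$ is Schur stable if some $f_i(1,\dots,1)\ne0$.

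\begin{lem}\label{lem:plant}
Substitute arbitrary Hermitian matrices $T_i$ for the $\vartheta_i$. Then the loop is well-posed and unitarily equivalent to the direct sum of \eqref{eq:osc} for $U_i=(I+\im T_i)(I-\im T_i)^{-1}$ and \eqref{eq:osc} for the list $(U_i^{-1})$. Every $E$-loop has this form.

Conversely, let the eigenvalues of the unitary matrices $U_i$ be roots of unity of odd orders at most $R/\ell$. Then $U$ arises from the matrix parameter
\begin{align}\label{eq:E}
E_{i,\pm}=\frac{I}{2\ell}\pm\frac{T_i}{2R},
\end{align}
where $T_i$ is a polynomial in $U_i$.
\end{lem}
\begin{proof}
Diagonalizing the $2\times2$ rotation splits the real plant into the complex plant and its copy with $\im$ replaced by $-\im$. The blocks \eqref{eq:cayley} are connected without cycles, and $I\pm\im T_i$ is invertible. A matrix parameter gives $T_i=R(E_{i,+}-E_{i,-})$. Conversely, an eigenvalue $e^{\im\varphi}$ of $U_i$ corresponds to the eigenvalue $\tan(\varphi/2)$ of $T_i$. If its order $k$ is odd, then $|\tan(\varphi/2)|\le\cot(\pi/(2k))\le k$. Hence $\|T_i\|\le R/\ell$ and $E_{i,\pm}\succeq0$.
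\end{proof}

For odd $\ell$, the \emph{two-parameter version} is obtained by substituting $U_i=W_1^{-i}W_0W_1^i$ before building the plant. Any estimate that holds for all unitary $U$ remains valid for it. Moreover, for given $U_i$ on $\C^d$, we can take
\begin{align}\label{eq:two}
W_0=\diag(U_0,\dots,U_{\ell-1})
\end{align}
on $\C^\ell\otimes\C^d$ and let $W_1$ shift the blocks cyclically. Then $W_1$ has the odd order $\ell$, and $W_1^{-i}W_0W_1^i$ acts on the first block as $U_i$.

\begin{thm}\label{thm:order}
For every $n\ge1$, there are a stable plant with $n_x=n_w=n_z=2$ and $n_q=24n+18$ and a polytope of $2n+1$ parameters with $4n+2$ vertices, all entries being rational with $O(n)$ bits, such that the following holds.
\begin{enumerate}[(i)]
\item If $\Phi$ has order below $2^{n-1}$, then $\gamma(\rho,\Phi)=\infty$ for all $\rho\in(0,1)$. Moreover, no concave multiplier of order below $2^{n-1}$ satisfies \eqref{eq:fdi}.
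\item For some $\rho$ and some $\nu=O(n^24^n)$, there is a basic certificate for $(\rho,\Phi_\nu)$, and $\gamma(\rho,\Phi_\nu)\le201\gamma_{\mathrm{true}}<\infty$. This remains true if the polytope is enlarged by any factor.
\end{enumerate}
Statement (i) and the existence of the basic certificate also hold for a plant with two parameters, four vertices, and $n_q=O(n^2)$.
\end{thm}
\begin{proof}
Let $N=2^n$, $\ell=h=2n+1$, and $R=4N\ell$. Name the symbols $U_0,\dots,U_n,V_1,\dots,V_n$ and put $V_0=U_0$. The $f_i$ are
\begin{align}\label{eq:chain}
\frac{U_j-U_{j-1}^2}2,\quad\frac{V_j-V_{j-1}^2}2\quad(1\le j\le n),\quad\frac{U_n^2+V_n^2}2.
\end{align}
They contain $6n+4$ letters, so $n_q=2(2(6n+4)+1)$. The last one equals $1$ at $(1,\dots,1)$, so the plant is stable. Both chains compute $U_0^{2N}$, and the last equation asks for opposite results. We show that this contradiction produces damping, but that a short filter cannot detect it.

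\emph{Step 1: proof of (ii).} Take any unitary matrices and let $\xi_k=\cA^k\xi_0$ with $\|\xi_0\|=1$. By \eqref{eq:loss},
\begin{align*}
\sigma:=\sum_{k<2N}F[\xi_k]\le1-\|\xi_{2N}\|^2.
\end{align*}
The errors $\epsilon_j(k)=\|U_j\xi_k-\xi_{k+2^j}\|$ satisfy $\epsilon_0(k)=\|F\xi_k\|$ and
\begin{align*}
\epsilon_j(k)\le\|(U_j-U_{j-1}^2)\xi_k\|+\epsilon_{j-1}(k)+\epsilon_{j-1}(k+2^{j-1}).
\end{align*}
Furthermore, $\|U_n^2\xi_0-\xi_{2N}\|\le\epsilon_n(0)+\epsilon_n(N)$. The same estimates hold for the $V_j$. Unrolling both recursions and using the last expression in \eqref{eq:chain} yields
\begin{align*}
\|\xi_{2N}\|\le\sum_{k<2N}\|F\xi_k\|+\sum_{(i,k)}\|f_i\xi_k\|,
\end{align*}
where the second sum has $4N-3$ distinct pairs with $k<2N$. By the Cauchy--Schwarz inequality,
\begin{align*}
\|\xi_{2N}\|\le\sqrt{2N\sigma}+\sqrt{4Nh\sigma}\le3\sqrt{hN\sigma}.
\end{align*}
Hence $\|\cA^{2N}\|^2\le9hN/(1+9hN)\le e^{-1/(10hN)}$. As $\cA$ is a contraction, \eqref{eq:unif} holds for every $R$ with
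\begin{align*}
c=2,\qquad r=e^{-1/\tau},\qquad\tau=40hN^2.
\end{align*}
For $\rho=r$, inequality \eqref{eq:perf} holds with $a=0$ and $b=4/(r(1-r))$. Thus $\Gamma(\rho)\le2/(1-r)\le2(\tau+1)\le81hN^2$.

The admissible scalars $U_j=1$ and $V_j=e^{\im\pi2^{j-1}/N}$, $j\ge1$, annihilate all expressions in \eqref{eq:chain} except $(V_1-U_0^2)/2$. They give $0<F\le\pi^2/(4hN^2)$ and the gain $1/F$. Therefore $\gamma_{\mathrm{true}}\ge4hN^2/\pi^2\ge1$ and $\Gamma(\rho)\le200\gamma_{\mathrm{true}}$. By \eqref{eq:rate}, $\gamma(\rho,\Phi_\nu)^2-\Gamma(\rho)^2=O(\nu\tau^2e^{-\nu/(2\tau)})$, which is at most one for some $\nu=O(\tau\log\tau)$. Theorem~\ref{thm:limit} now gives (ii).

\emph{Step 2: reduction to the frequency domain.} Suppose a certificate exists for a filter of order $\nu$. For $\zeta\in\T$ and filter inputs $(q,p)$, let $\psi$ solve $\psi^+=\zeta\psi$ and define
\begin{align*}
\Pi(\zeta)[q,p]=M[s]+(1-\rho)X[\psi].
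\end{align*}
By \eqref{eq:c3} and \eqref{eq:c4}, $\Pi$ satisfies \eqref{eq:fd}. It has order at most $\nu$, with $g$ the characteristic polynomial of $\Phi$. Call $(x,q,p)$ a \emph{$\zeta$-mode} if it solves \eqref{eq:sys} with $w=0$ and $x^+=\zeta x\ne0$. Adding $\rho$ times \eqref{eq:c1} and $1-\rho$ times \eqref{eq:c2} gives $\Pi(\zeta)[q,p]\le-(1-\rho)\|z\|^2$ for such a mode. Since $z=x$,
\begin{align}\label{eq:mode}
\Pi(\zeta)[q,p]<0\quad\text{for all $\zeta\in\T$ and all $\zeta$-modes.}
\end{align}
Condition \eqref{eq:fdi} also implies \eqref{eq:mode}, because the modes of a stable plant have $p\ne0$. It therefore suffices to show that \eqref{eq:fd} and \eqref{eq:mode} are incompatible for order $\nu<N/2$.

\emph{Step 3: an undamped open-loop trajectory.} Let $S$ be the cyclic shift $e_l\mapsto e_{l+1}$ of an orthonormal basis $e_0,\dots,e_{3N}$. Set $U_j=S^{2^j}$ for $j\le n$ and $V_j=U_j$ for $j<n$. Let $V_n$ fix $e_{3N}$ and act by
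\begin{align*}
e_l\mapsto e_{l+N}\mapsto-e_{l+2N}\mapsto e_l\qquad(0\le l<N).
\end{align*}
All these matrices have odd orders at most $3N+1\le R/\ell$, so they arise from a matrix parameter \eqref{eq:E}. Every expression in \eqref{eq:chain} annihilates $e_0$. Hence $\cA e_0=Se_0$.

Let $(x_0,q_0,p_0)$ be the signals of the $E$-loop for $w=0$ and the state $e_0$ in the first summand of Lemma~\ref{lem:plant}. Since $S$ commutes with the plant matrices,
\begin{align}\label{eq:traj}
(x_k,q_k,p_k)=S^k(x_0,q_0,p_0)
\end{align}
solves \eqref{eq:sys} with $w=0$ for all $k$.

At time zero, each input and output of a block \eqref{eq:cayley} is $0$, $e_0$, or $\pm e_{2^j}$ with $j\le n+1$. Thus the components of $q_0$ lie in
\begin{align*}
\mathcal K=\mathrm{span}\{e_l,e_{l+N},e_{l+2N}\mid0\le l\le N/2\}.
\end{align*}
This space is invariant under $V_n$, and $V_nS^k=S^kV_n$ on $\mathcal K$ for $0\le k<N/2$. The other unitary matrices commute with $S$. Each $E_j$ is a polynomial in one of these matrices, so
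\begin{align}\label{eq:commute}
E_jq_k=S^kE_jq_0\qquad(0\le k\le\nu).
\end{align}
Consequently, $p_k=\Delta_Eq_k$ on the window $0,\dots,\nu$, and \eqref{eq:gram} holds there with $Q_j=\Gr(E_jq,q)$. By \eqref{eq:traj} and \eqref{eq:commute}, the matrices $Q_1,\dots,Q_m$ and the left-hand side of \eqref{eq:gram} are block Toeplitz in time. Hence so is $Q_0$.

\emph{Step 4: proof of (i).} For a Hermitian trigonometric polynomial $\Theta=\sum_{|k|\le\nu}\Theta_k\zeta^k$ and a block Toeplitz matrix $Q=(Q^{(k-l)})_{k,l=0}^\nu$, set
\begin{align*}
\langle\Theta,Q\rangle=\sum_{|k|\le\nu}\tr(\Theta_kQ^{(k)}).
\end{align*}
This number is nonnegative if $\Theta\succeq0$ on $\T$ and $Q\succeq0$. Indeed, the matrix Fej\'er--Riesz theorem \citep{Rosenblum1968} gives $\Theta=\Lambda^*\Lambda$ with $\Lambda=\sum_{k=0}^\nu\Lambda_k\zeta^k$. The pairing is then the trace of $[\Lambda_0\cdots\Lambda_\nu]\,Q\,[\Lambda_0\cdots\Lambda_\nu]^*$.

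Take $\Theta=|g|^2\Pi$, and let $Q$ be the Gram matrix of $(q_k,p_k)_{k=0}^\nu$. By \eqref{eq:gram} and \eqref{eq:fd},
\begin{align*}
\langle\Theta,Q\rangle=\sum_{j=1}^m\Big\langle\begin{bmatrix}I\\D_j\end{bmatrix}^{\!\top}\Theta\begin{bmatrix}I\\D_j\end{bmatrix},Q_j\Big\rangle+\langle-\Theta_{22},Q_0\rangle\ge0.
\end{align*}
On the other hand, expand \eqref{eq:traj} in an orthonormal eigenbasis of $S$. Since $e_0$ has no vanishing coordinate in this basis, the coordinates $(x^\zeta,q^\zeta,p^\zeta)$ for the eigenvalue $\zeta$ form a $\zeta$-mode. By \eqref{eq:mode},
\begin{align*}
\langle\Theta,Q\rangle=\sum_\zeta|g(\zeta)|^2\,\Pi(\zeta)[q^\zeta,p^\zeta]<0.
\end{align*}
This contradiction proves (i).

\emph{Step 5: two parameters.} The decay estimate of Step~1 and all of Step~2 are unchanged. In Step~3, use \eqref{eq:two}, the shift $I\otimes S$, the space $\C^\ell\otimes\mathcal K$, and the state $e_0$ in the first block. All eigenvalues have odd orders at most $R/2$. Each input and output of a block \eqref{eq:cayley} is one of the former vectors placed in some block, so \eqref{eq:commute} still holds. In Step~4, the additional coordinates have $x=0$, and they contribute nonpositive terms both under \eqref{eq:fdi} and for the $\Pi$ of Step~2.
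\end{proof}

By Theorem~\ref{thm:limit}, large orders can only be necessary if the $E$-loops decay slowly or have large transients. For the plants above, the smallest successful order lies between constant multiples of $\sqrt{\tau/\log\tau}$ and $\tau\log\tau$, where $\tau$ is the time constant in the proof. The next result shows that, unless $\mathrm P=\mathrm{NP}$, one cannot efficiently predict whether any order will succeed.

\begin{thm}\label{thm:hard}
Given a stable plant and the vertices of a polytope, both with rational data, it is coNP-hard to decide whether a certificate exists for some $(\rho,\Phi)$. The same holds for basic certificates. Both problems remain coNP-hard for $n_x=2$ under either of the following restrictions.
\begin{enumerate}[(i)]
\item The instance belongs to a family in which a basic certificate exists whenever $\gamma_{\mathrm{true}}<\infty$.
\item There are two parameters and four vertices.
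\end{enumerate}
\end{thm}
\begin{proof}
Take a 3-CNF formula in $n$ variables. We may assume that the all-true assignment does not satisfy it. Let $k_1,\dots,k_n$ be the first $n$ odd primes and $L$ their product.

By repeated squaring and multiplication, polynomially many equations $U_j=U_{j'}U_{j''}$ with $j',j''<j$ define symbols $\Upsilon_0,\dots,\Upsilon_n$ that stand for $U_0^L,U_0^{L/k_1},\dots,U_0^{L/k_n}$. Add one more such equation if necessary to make the number $\ell\ge3$ of symbols odd. Up to normalization, the $f_i$ are the differences $U_j-U_{j'}U_{j''}$, the difference $\Upsilon_0-1$, and one product for each clause. This product has the factor $\Upsilon_i-1$ if variable $i$ occurs positively, and the factor $1+\Upsilon_i+\dots+\Upsilon_i^{k_i-1}$ if it occurs negatively. Let $R=\ell L$. The plant has polynomial size.

As $\zeta$ ranges over the $L$th roots of unity, $(\zeta^{L/k_i})_i$ ranges over all tuples of $k_i$th roots of unity, by the Chinese remainder theorem. Read $\zeta^{L/k_i}=1$ as ``variable $i$ is true''. Then the $f_i$ have a common zero in $\T^\ell$ if and only if the formula is satisfiable. The point $(1,\dots,1)$ is not a common zero, so the plant is stable.

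Suppose the formula is satisfiable. A common zero consists of $L$th roots of unity, and $L$ is odd. By Lemma~\ref{lem:plant}, some actual loop has an eigenvalue on $\T$, so $\gamma_{\mathrm{true}}=\infty$. In the two-parameter version, \eqref{eq:two} gives an $E$-loop with such an eigenvalue. In both cases an impulse along the eigenvector violates \eqref{eq:perf} for all $a,b,\rho$. By Theorem~\ref{thm:limit}(i), there is no certificate.

Conversely, suppose $\cA(U)\xi=\zeta\xi$ for some unitary $U$, $\xi\ne0$, and $\zeta\in\T$. By \eqref{eq:loss}, $f_i(U)\xi=0$ for all $i$, and hence $U_0\xi=\zeta\xi$. By induction on $j$, the identities $U_j\xi=U_{j'}U_{j''}\xi$ show that $\xi$ is an eigenvector of every $U_j$. The eigenvalues form a common zero in $\T^\ell$, so the formula is satisfiable.

For an unsatisfiable formula, all $E$-loops of both versions therefore have spectral radius below one. Lemma~\ref{lem:unif} and Theorem~\ref{thm:limit}(ii) provide a basic certificate for each $\rho\in(r^2,1)$.
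\end{proof}

\begin{rem}
For two parameters, a failure of well-posedness or of stability is an existential statement in four real variables about polynomials of polynomial degree. It can be decided in polynomial time \citep{Renegar1992}. Thus, unless $\mathrm P=\mathrm{NP}$, the multiplier test is harder than the exact stability test. The two-parameter instances use a redundant realization, since $W_1$ cancels for scalar parameters. The instances in (i) and the first family in Theorem~\ref{thm:order} do not use this substitution.
\end{rem}

For a structure $\diag(\vartheta_1I,\vartheta_2I)$ with real $\vartheta_i$, the bound $\bar\mu(\zeta)$ of \cite{Fan1991} is the infimum of all $\beta>0$ such that
\begin{align}\label{eq:dg}
K^*\mathsf DK+\im(\mathsf GK-K^*\mathsf G)\prec\beta^2\mathsf D,\qquad K=G^{qp}(\zeta),
\end{align}
has Hermitian solutions $\mathsf D\succ0$ and $\mathsf G$ with the same diagonal block sizes.

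\begin{cor}\label{cor:mu}
For stable plants with rational data and two repeated real parameters, it is NP-hard to distinguish $\sup_\T\bar\mu\ge1$ from $\sup_\T\bar\mu=0$.
\end{cor}
\begin{proof}
Use the two-parameter plants of Theorem~\ref{thm:hard}. By separation, \eqref{eq:dg} is infeasible if and only if there is a $d$-signal $p\ne0$ such that, with $q=Kp$, the parts $q_i,p_i$ belonging to each parameter satisfy
\begin{align}\label{eq:dgdual}
\beta^2\Gr(p_i)\preceq\Gr(q_i),\qquad\Gr(p_i,q_i)=\Gr(q_i,p_i).
\end{align}
For a satisfiable formula, the eigenvector in the proof of Theorem~\ref{thm:hard} has $p_i=T_iq_i$ with $\|T_i\|\le R$. Moreover, $p\ne0$ because the plant is stable. Thus \eqref{eq:dgdual} holds for all $\beta\le1/R$, and $\sup_\T\bar\mu\ge1/R$.

Conversely, let \eqref{eq:dgdual} hold for some $\beta>0$ and $\zeta\in\T$. Mapping the components of $q_i$ to those of $p_i$ then defines a symmetric linear operator on their span. It extends to a Hermitian matrix $T_i$. The loop with these matrices has a solution with $w=0$ and $x^+=\zeta x$, where $x\ne0$ by well-posedness. By Lemma~\ref{lem:plant}, some $\cA(U)$ has the eigenvalue $\zeta$, so the formula is satisfiable. Multiplying the output $q$ by $R$ completes the reduction.
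\end{proof}

\section{Examples}\label{sec:ex}
\begin{exmp}
The reachability example of \cite{Schwenkel2022} has one repeated parameter. Fix a shape matrix $Q\succ0$, let $z=Q^{1/2}x$, and let $\sqrt\rho<1$ exceed all closed-loop spectral radii. There is no direct feedthrough, so $a=0$ is optimal in \eqref{eq:perf}. By Corollary~\ref{cor:segment}, the delay-line bounds converge geometrically to the largest nominal bound on the segment. In the limit, one matrix $P$ thus does as well as a separate Lyapunov matrix for each parameter value at the same $\rho$.
\end{exmp}

\begin{exmp}
For $n=20$, Theorem~\ref{thm:order} gives a plant with two states, $41$ parameters, $82$ vertices, and $n_q=498$. The Euclidean norm is a Lyapunov function for all parameter values. Certificates exist, but each of them needs a filter $\Phi$ of order at least $524\,288$.
\end{exmp}

\section{Conclusion and outlook}
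For constant parameters in a polytope, concave multipliers may need exponential order, and deciding whether any order suffices is coNP-hard. Whenever all matrix-valued parameters admit the decay rate in question, delay lines approach the best bound of Definition~\ref{def:cert} geometrically.

The lower bounds concern a given realization with repeated parameters. We leave open whether they extend to non-repeated parameters or to tractable classes of nonconcave multipliers. It is also open whether basic certificates always reach the limit $\Gamma(\rho)$, and how exactly the required order depends on the time constant.

\end{document}
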